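# A short proof of global convergence for the modified conjugate-descent method and its $q$-variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Cao, Cao and Du proved that their modified conjugate-descent (MCD) method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe line search, provided that the level set is bounded and the gradient is Lipschitz continuous near it. We give a shorter, self-contained proof under the same hypotheses. One application of the Cauchy–Schwarz inequality bounds the relative decrease of the slope along the search direction, and a telescoping sum combines this bound with Zoutendijk's condition. No growth rate for the search directions is needed. The argument also covers the $q$-variant when the $q$-gradient is Lipschitz continuous.

*2020 Mathematics Subject Classification.* Primary 90C30; Secondary 49M37, 65K05.

*Keywords.* Conjugate-descent method; Wolfe line search; Global convergence; $q$-gradient.

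## 1. Introduction and preliminaries

Conjugate gradient methods (CGMs) minimize a smooth function while storing only a few vectors. Consider the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, a CGM takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

The standard Wolfe line search, with constants $0<\delta<\sigma<1$, accepts any $\alpha_k>0$ such that

$$\begin{cases}f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\\ g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\end{cases}\tag{3}$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\theta_k$ is the angle between $-g_k$ and $d_k$, and

$$z_k=\frac{-g_k^Td_k}{\|d_k\|}=\|g_k\|\cos\theta_k\tag{4}$$

is the downhill slope along $d_k$. The classical estimate $\sum z_k^2<\infty$, known as Zoutendijk's condition, goes back to Wolfe [12] and Zoutendijk [13].

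Fletcher [4] introduced the conjugate-descent (CD) parameter $\beta_k^{\rm CD}=\|g_k\|^2/(-g_{k-1}^Td_{k-1})$. Dai and Yuan [2] showed that the CD method converges if the Wolfe steps also satisfy $g_{k+1}^Td_k\le0$, and that it can fail without this restriction; see also the survey [6]. Adapting a device of Jiang and Jian [7], Fu et al. [5] enlarged the CD denominator. They proved convergence of the resulting MCD method with no line search condition beyond (3) [5, Theorem 2.6]. Following Mishra et al. [10], they also treated a $q$-variant [5, Theorem 3.5].

The proof in [5] follows a familiar scheme, used by Al-Baali [1] for the Fletcher–Reeves (FR) method. One squares (2), controls the cross term, shows that a normalization of $\|d_k\|^2$ grows at most linearly, and contradicts Zoutendijk's condition by comparison with the harmonic series. For MCD, the recursion has coefficients larger than one. It is therefore unrolled in [5] into a sum of products, and an infinite product is shown to converge. Dai and Yuan [3] gave a particularly short form of the scheme for their own method, based on $z_k^{-2}\le z_{k-1}^{-2}+\|g_k\|^{-2}$. For MCD, their computation leaves a factor $(1+k^{-\ell})^2$ in front of $z_{k-1}^{-2}$, with $\ell$ as in (5) below, so the product and the growth estimate remain. The recent general theorem of Lucambio Pérez and Prudente [9, Theorem 4.3] likewise uses a squared recursion, an infinite product and the harmonic series.

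We replace these steps by one inequality for the ratio $z_k/z_{k-1}$ and one telescoping sum. The closest precedent we know for the inequality is Powell's analysis [11] of the FR method with exact line searches. His relations $\|d_k\|=\|g_k\|\sec\theta_k$ and $\beta_k\|d_{k-1}\|=\|g_k\|\tan\theta_k$ give $z_k/z_{k-1}=\sin\theta_k$ in that setting. Our inequality makes no demand on the line search. The telescoping step is the classical argument behind the Abel–Dini theorems on series; see [8].

Sec. 2 contains the complete proof for the MCD method, and Sec. 3 applies it to the $q$-variant. Neither proof relies on a quoted result.

## 2. The MCD method and convergence analysis

The MCD parameter of [5] is

$$\beta_k=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Td_{k-1},\ \mu_k|g_k^Td_{k-1}|\}},\qquad \mu_k=k^\ell+1,\quad \ell>1.\tag{5}$$

**Algorithm 1 (MCD).** Choose $x_1\in\mathbb R^n$. For $k=1,2,\dots$:

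1. If $g_k=0$, stop.
2. Form $d_k$ from (2) and (5).
3. Find $\alpha_k>0$ satisfying (3), and define $x_{k+1}$ by (1).

A finite run ends at a stationary point, so we consider infinite runs, in which every $g_k$ is nonzero. The first lemma is purely algebraic. Its proof includes the sufficient descent property of [5, Lemma 2.1].

**Lemma 2.1.** *Let $g_1,g_2,\dots$ be arbitrary nonzero vectors. Then (2) and (5) define directions with $g_k^Td_k<0$, and the positive numbers (4) satisfy*

$$1-\frac{z_k}{z_{k-1}}\ \le\ \varepsilon_k:=\frac1{\mu_k}+\frac{z_k^2}{\|g_k\|^2},\qquad k\ge2.\tag{6}$$

*Proof.* We have $g_1^Td_1=-\|g_1\|^2<0$. Let $k\ge2$ and suppose that $g_{k-1}^Td_{k-1}<0$. Then $\beta_k$ is defined and positive, and the two entries of the maximum in (5) give

$$\beta_k\|d_{k-1}\|\le\frac{\|g_k\|^2}{z_{k-1}},\qquad \beta_k|g_k^Td_{k-1}|\le\frac{\|g_k\|^2}{\mu_k}.$$

Take the inner product of (2) first with $-g_k$ and then with the unit vector $d_k/\|d_k\|$. Using the Cauchy–Schwarz inequality in the second case, we get

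$$-g_k^Td_k\ge\Big(1-\frac1{\mu_k}\Big)\|g_k\|^2>0,\qquad \|d_k\|\le z_k+\frac{\|g_k\|^2}{z_{k-1}}.$$

The first inequality completes the induction. Since $-g_k^Td_k=z_k\|d_k\|$, the two together yield

$$1-\frac1{\mu_k}\le\frac{z_k\|d_k\|}{\|g_k\|^2}\le\frac{z_k^2}{\|g_k\|^2}+\frac{z_k}{z_{k-1}},$$

which is (6). ∎

The hypotheses on $f$ are those of [5].

**Assumption 2.2.** *The set $\Lambda=\{x\in\mathbb R^n\mid f(x)\le f(x_1)\}$ is bounded.*

**Assumption 2.3.** *For some $L>0$, the bound $\|g(x)-g(y)\|\le L\|x-y\|$ holds for all $x,y$ in a neighborhood of $\Lambda$.*

Next is Zoutendijk's condition, with its standard proof.

**Lemma 2.4.** *Under Assumptions 2.2 and 2.3, every infinite run of Algorithm 1 satisfies $\sum_{k\ge1} z_k^2<\infty$.*

*Proof.* Since $g_k^Td_k<0$, the first condition in (3) keeps the iterates in $\Lambda$. The second condition and Assumption 2.3 give

$$(1-\sigma)z_k\le\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\le L\alpha_k\|d_k\|.$$

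Hence, by the first condition again,

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|d_k\|z_k\ge\frac{\delta(1-\sigma)}{L}z_k^2.$$

The continuous function $f$ is bounded below on the compact set $\Lambda$, so summing over $k$ proves the claim. ∎

**Theorem 2.5** ([5, Theorem 2.6]). *Under Assumptions 2.2 and 2.3, every infinite run of Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* The numbers $z_k$ are positive and tend to zero by Lemma 2.4. So for any $N\ge1$, the sequence $z_N,z_{N+1},\dots$ has a largest term $z_m$. By (6),

$$z_m=\sum_{k>m}(z_{k-1}-z_k)\le\sum_{k>m}\varepsilon_kz_{k-1}\le z_m\sum_{k>N}\varepsilon_k.\tag{7}$$

Thus every tail of $\sum\varepsilon_k$ is at least $1$, and the series diverges. Since $\ell>1$, we have $\sum1/\mu_k<\infty$, and therefore

$$\sum_{k\ge1}\frac{z_k^2}{\|g_k\|^2}=\infty.$$

As $\sum z_k^2<\infty$, the sequence $1/\|g_k\|^2$ is unbounded, which is the assertion. ∎

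## 3. The $q$-variant of the MCD method

Let $q\in(0,1)^n$. Write $x^{(i)}$ for the $i$-th coordinate of $x$ and $e_i$ for the $i$-th coordinate vector. The $i$-th component of the $q$-gradient $\nabla_qf(x)$ is

$$\frac{f(x)-f\big(x-(1-q^{(i)})x^{(i)}e_i\big)}{(1-q^{(i)})x^{(i)}}$$

when $x^{(i)}\ne0$, and the ordinary partial derivative when $x^{(i)}=0$. The $q$-MCD method of [5] runs as follows.

**Algorithm 2 ($q$-MCD).** Choose $x_1\in\mathbb R^n$ and $q_1\in(0,1)^n$. For $k=1,2,\dots$:

1. Put $g_k^q=\nabla_{q_k}f(x_k)$. If $g_k^q=0$, stop.
2. Form $d_k^q$ from (2) and (5), with $g_j^q,d_j^q$ in place of $g_j,d_j$.
3. Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k^q$ and $h_k=\nabla_{q_k}f(x_{k+1})$ satisfy
$$f(x_{k+1})\le f(x_k)+\delta\alpha_k(g_k^q)^Td_k^q,\qquad h_k^Td_k^q\ge\sigma(g_k^q)^Td_k^q.\tag{8}$$
4. Put $q_{k+1}^{(i)}=1-q_k^{(i)}/(k+1)^2$ for $i=1,\dots,n$.

As in [5], a single Lipschitz constant serves for all iterations.

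**Assumption 3.1.** *For some $L>0$, the bound $\|\nabla_{q_k}f(x)-\nabla_{q_k}f(y)\|\le L\|x-y\|$ holds for all $k$ and all $x,y$ in a neighborhood of $\Lambda$.*

**Theorem 3.2** ([5, Theorem 3.5]). *Under Assumptions 2.2 and 3.1, every infinite run of Algorithm 2 satisfies*

$$\liminf_{k\to\infty}\|g_k^q\|=0.$$

*Proof.* Put $z_k=-(g_k^q)^Td_k^q/\|d_k^q\|$. Lemma 2.1 applies to the vectors $g_k^q$, so $z_k>0$ and (6) holds with $g_k^q$ in place of $g_k$. By (8), the iterates stay in $\Lambda$, and with Assumption 3.1 we obtain

$$(1-\sigma)z_k\le\|h_k-g_k^q\|\le L\alpha_k\|d_k^q\|.$$

The first condition in (8) now gives $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)z_k^2/L$, so $\sum z_k^2<\infty$. Hence (7) applies and yields $\sum z_k^2/\|g_k^q\|^2=\infty$. It follows that $1/\|g_k^q\|^2$ is unbounded. ∎

**Remark 3.3.** Algorithm 2 updates $q$ after the line search, in the order prescribed in [5]. The analysis in [5, (50)], however, takes the vector in the curvature condition to be $g_{k+1}^q$ and uses the Lipschitz hypothesis in the form $\|g_{k+1}^q-g_k^q\|\le L\|x_{k+1}-x_k\|$. If the hypotheses are read in that way, the proof above holds unchanged with $h_k=g_{k+1}^q$.

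## 4. Conclusions

Under the hypotheses of [5], both convergence theorems follow from one observation. The Wolfe conditions drive the slope $z_k$ to zero, while by (6) one iteration can reduce it by at most the fraction $1/\mu_k+\cos^2\theta_k$. These fractions must therefore have an infinite sum, which gives $\sum\cos^2\theta_k=\infty$. Since $\sum\|g_k\|^2\cos^2\theta_k$ is finite, the gradients cannot stay bounded away from zero.
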